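# Fairwashing-Proof Explanation Is Equivalent to Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classifiers can agree on all data and still receive unrelated explanations. Anders et al. (2020) proved this for several popular methods. Their remedy requires the geometry of the data, and they left open how to make it efficient in high dimension. We determine, for every model class, when any efficient remedy exists. An explanation method may inspect all weights of the model, and we ask only that it identify the features in use when the feature groups are independent. We prove that a polynomial-size method of this kind resists fairwashing, even by an inverse-polynomial margin, if and only if the class can be learned from random examples by polynomial-size circuits. In that case, fairwashing can be prevented completely, without looking at the weights. Under a standard lattice assumption, no protection exists even for networks with one hidden layer, and even if the method is given an exact generative model of the data.

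## 1 Introduction

Suppose a regulator wants to know whether a bank's decisions rest on protected records or on financial ones. The bank hands over its model, and the regulator runs an explanation method on it. The result is useful as evidence only if the bank could not have obtained a different answer by submitting another model with the same behavior on its customers. Such a substitution is called fairwashing.

Anders et al. (2020) showed that gradient-based explanations can be fairwashed by changing the model away from the data manifold. They restored robustness by projecting explanations on the tangent space of that manifold, and they named the cost of estimating this space as the remaining obstacle.

One may hope that this obstacle is specific to their construction. After all, the regulator holds the entire model, and explaining a given model is usually far easier than learning it. In this work, we show that this advantage disappears as soon as the explanation has to resist fairwashing.

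The reason is a symmetry. Take two models that read different groups of features, and generate data on which they agree. A method that resists fairwashing cannot take both models at face value. When shown one of them, it must notice that the *other* group predicts the output, although it has never seen the model which reads that group. We convert this ability into a learning algorithm.

Our contributions are the following:

- We prove that efficient protection against fairwashing is equivalent to efficient learning, for every model class.
- We show that protection is all or nothing. An inverse-polynomial margin of resistance can be upgraded to exact invariance, together with accurate Shapley values on independent feature groups.
- We construct an explicit attack on one-hidden-layer networks that succeeds even when the data generator is public.
- We show that relearning gives invariant and tangentially exact gradient explanations. The number of samples does not depend on the dimension or curvature of the data manifold.

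### 1.1 Related Works

The term fairwashing is due to Aïvodji et al. (2019). Attacks on particular methods were given by Heo et al. (2019), Slack et al. (2020) and Anders et al. (2020), the last of which is our starting point. Defenses use tangent spaces, conditional distributions or density estimates (Anders et al., 2020; Frye et al., 2021; Yeh et al., 2022; Taufiq et al., 2023). General guarantees for manifold fitting need a sample that is exponential in the intrinsic dimension (Fefferman et al., 2019).

Existing negative results concern different questions. They treat complete and linear attributions (Bilodeau et al., 2024), rankings under collinearity (Caraker et al., 2026), the auditing of local explanations (Bhattacharjee & von Luxburg, 2024), and the cost of exact Shapley values (Van den Broeck et al., 2022). Closest in spirit are results on backdoors (Goldwasser et al., 2022). In particular, Christiano et al. (2025) show that efficient learning implies efficient backdoor defense, while the converse fails in a random oracle model. For fairwashing, we prove that the converse holds.

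Our proof uses several known ideas. Distinguishing true from random labels suffices for learning (Vadhan, 2017; Kothari & Livni, 2018), by the hybrid argument of Yao (1982) and boosting (Schapire, 1990; Impagliazzo, 1995; Servedio, 2003). Our covering step is modeled on the proof by Ko (1983) that P-selective sets have small circuits. Amplification by parities follows Boneh & Lipton (1993). The explicit attack uses the cryptosystem of Regev (2009), which Klivans & Sherstov (2009) applied to hardness of learning. Auditing through distillation was proposed by Tan et al. (2018). The new step is Lemma 1, which extracts tests for *unknown* models from a method that is always *given* its model.

### 1.2 Explanation Methods

**Models:** Inputs have finite precision, so we let $X=\{0,1\}^D$. A *model class* specifies, for each $D$ and $s$, a set $\mathcal G$ of $s$-bit descriptions of functions $g:X\to[0,1]$. Outputs have $s$ binary digits and can be computed in polynomial time. We assume that unused features can be added to a model in polynomial time. The class is *binary* if all outputs lie in $\{0,1\}$. The *spread* of $g$ under a distribution is $\mathbb E|g-\mathbb Eg|$.

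**Auditors:** Consider inputs $x=(x_1,\dots,x_m)\in X^m$ made of $m\ge2$ groups of features. We write $(g,j)$ for the model $x\mapsto g(x_j)$, which reads only group $j$. From an explanation we keep only its *verdict*, the group that it presents as responsible. For a heatmap, this could be the group with the largest mean absolute relevance.

An *auditor* is a randomized Boolean circuit $V$. It receives the full description $(g,j)$ and $n$ independent samples from a distribution $\mu$ on $X^m$, and it returns a verdict. Its size $T$ counts gates, input bits and random bits. We write
$$p(g,j,\mu)=\Pr[V\text{ returns }j].$$
Any explanation method followed by any rule for reading it is an auditor. So is any protocol in which the model owner computes a certificate by a prescribed procedure, if its cost is included in $T$.

Throughout, $0<\epsilon\le1/3$.

**Definition 1.** An auditor is *$(\alpha,\epsilon)$-sane* if $p(g,j,\mu)\ge1-\alpha$ whenever the groups are independent under $\mu$ and the model has spread at least $\epsilon$.

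This is the case in which the correct answer is not in dispute. Marginal and conditional Shapley values both assign $g-\mathbb Eg$ to group $j$ and zero to the rest. Gradient methods also assign zero to the rest, as do their tangent-space projections on a product of manifolds. They therefore give the right verdict unless they vanish on group $j$ too.

**Definition 2.** A *$(\beta,\eta)$-fairwashing* of $V$ consists of a distribution $\mu$ and models $(g_1,1),\dots,(g_m,m)$ of spread at least $\epsilon$ such that, for all $j,k$,
$$\mathbb E_\mu|g_j(x_j)-g_k(x_k)|\le\eta\qquad\text{and}\qquad p(g_j,j,\mu)>1-\beta .$$
The auditor is *resistant* with *margin* $\gamma$ and *tolerance* $\eta$ if, for some $\alpha$, it is $(\alpha,\epsilon)$-sane and has no $(\alpha+\gamma,\eta)$-fairwashing.

In a fairwashing, the owner selects any verdict it likes without changing the behavior on the data. Resistance asks only that one of these choices succeed slightly less often than the sanity guarantee. Margin zero is trivial, since an auditor can simply return $j$ with probability $1-\alpha$.

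For a set $\mathcal A$ of distributions on $X$, we say *resistant on $\mathcal A$* if both conditions are imposed only for those $\mu$ whose $m$ marginals lie in $\mathcal A$.

## 2 Manipulation of Efficient Explanations

We first state the equivalence and then prove its difficult direction. The letters $c,C$ denote positive absolute constants.

### 2.1 Mathematical Background

An *$(\epsilon,\tau)$-learner* for $\mathcal G$ on a distribution $\nu$ is a randomized circuit with the following property. It receives independent examples $(x,y)$, where $x\sim\nu$, $y\in[0,1]$, and $\mathbb E|y-g(x)|\le\tau$ for an unknown $g\in\mathcal G$. With probability at least $0.9$, it returns a circuit $\hat g:X\to[0,1]$ with $\mathbb E_\nu|\hat g-g|\le\epsilon$. For binary classes and $\tau=0$, this is PAC learning (Valiant, 1984) by circuits.

Suppose the features are divided into independent groups. The *Shapley value* of group $j$ is
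$$\mathrm{Sh}_j(g)(x)=\mathbb E\big[g(x_{J\cup\{j\}},x'_{\rm rest})-g(x_J,x'_{\rm rest})\big].\tag{1}$$
Here $x'\sim\mu$, and $J$ is the set of groups preceding $j$ in a uniformly random order.

**Theorem 1.** *For every model class, the following statements are equivalent. Each is required for all $D,s,\epsilon$, and "polynomial" refers to $D$, $s$ and $1/\epsilon$.*

*(a) **Slight protection.** There is a resistant auditor for which $T$, $1/\gamma$ and $1/\eta$ are polynomial.*

*(b) **Learning.** There is a single $(\epsilon,\tau)$-learner on all distributions whose size and $1/\tau$ are polynomial.*

*(c) **Complete protection.** For every division of the features into groups, a polynomial-size method computes an explanation map $h$ from the model and samples, with two properties:*

- *For all $\mu,g,\tilde g$, the laws of $h$ under $g$ and $\tilde g$ are within total variation distance $\mathrm{poly}\cdot\mathbb E_\mu|g-\tilde g|$. In particular, they coincide if the models agree on the data.*
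- *If the groups are independent, then with probability at least $0.8$ we have $\mathbb E_\mu|h_j-\mathrm{Sh}_j(g)|\le\epsilon$ for all $j$.*

*For binary classes, these statements are also equivalent to (a) with $\eta=0$ and to (b) with $\tau=0$.*

The proof is completed in Section 3.1. The method in (c) uses the model only through its outputs on the samples.

### 2.2 Universal Manipulation: Theory

The implication from (a) to (b) holds in a quantitative form. To learn on a distribution $\nu$, we need the auditor only on data whose marginals are bounded reweightings of $\nu$.

**Theorem 2.** *Let $0<\eta\le\epsilon$ and $\Lambda=C/(\epsilon\eta^2)$. Let $\mathcal D$ be any set of distributions on $X$, and let $\mathcal A$ consist of all distributions $\nu'\le\Lambda\nu$ with $\nu\in\mathcal D$. Suppose an auditor of size $T$ is resistant on $\mathcal A$ with margin $\gamma$ and tolerance $\eta$. Then one circuit of size $\mathrm{poly}(T,1/\gamma,1/\eta)$ is a $(5\epsilon,c\epsilon\eta^3)$-learner on every $\nu\in\mathcal D$.*

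*For a binary class, tolerance $\eta=0$ and $\Lambda=C/\epsilon$ suffice for a $(5\epsilon,0)$-learner of size $\mathrm{poly}(T,1/\gamma,1/\epsilon)$.*

The difficulty is that a learner cannot run the auditor on the target model, because it does not have that model. The next lemma removes this difficulty.

Fix levels $a_-,a_+\in[0,1]$ with $a_+-a_-\ge3\epsilon$. A *task* $I=(g,\pi)$ consists of $g\in\mathcal G$ and a distribution $\pi$ of pairs $(x,z)\in X\times\{\pm1\}$ such that

- the label $z$ is unbiased;
- the law of $x$ belongs to $\mathcal A$;
- $\mathbb E_\pi|g(x)-a_z|\le\eta/2$.

Let $\pi^\circ$ be the product of the two marginals of $\pi$. A *test* $t$ maps $n$ labeled examples to $\{0,1\}$, and its *advantage* is
$$\mathrm{adv}(t,I)=\mathbb E_{\pi^{\otimes n}}\,t-\mathbb E_{(\pi^\circ)^{\otimes n}}\,t .$$
A test does not receive $g$.

**Lemma 1.** *Let $\mathcal A$ be arbitrary and $0\le\eta\le\epsilon$. Suppose an auditor of size $T$ is resistant on $\mathcal A$ with margin $\gamma$ and tolerance $\eta$, and put $\delta=\gamma/m$. Then there is a list of $\mathrm{poly}(T/\gamma)$ deterministic tests, each of size $O(T)$, such that every task has advantage at least $\delta/4$ for some test in the list.*

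**Proof:** *Step 1: coupling tasks.* Take any tasks $I_l=(g_l,\pi_l)$ for $l=1,\dots,m$. Define $\mu$ by drawing one fair sign $z$ and then drawing $x_l\sim\pi_l(\cdot\mid z)$ independently for each $l$. The marginals of $\mu$ lie in $\mathcal A$.

Each $g_l(x_l)$ is within mean distance $\eta/2$ of $a_z$, so any two of the models are within mean distance $\eta$. Each has spread at least $\epsilon$, because for every constant $u$,
$$\mathbb E|g_l-u|\ge\mathbb E|a_z-u|-\eta/2\ge 3\epsilon/2-\epsilon/2 .$$
Since these models do not form a fairwashing, some $j$ has $p(g_j,j,\mu)\le1-\alpha-\gamma$. Let $\mu^\circ$ be the product of the marginals of $\mu$. Sanity gives $p(g_j,j,\mu^\circ)\ge1-\alpha$.

*Step 2: a test which ignores one task.* For $0\le k\le m$, define $\mu^{j,k}$ as follows. Group $j$ and the groups $l\le k$ are drawn conditionally on the common sign. All others are drawn independently from their marginals. Then $\mu^{j,0}=\mu^\circ$, $\mu^{j,m}=\mu$ and $\mu^{j,j}=\mu^{j,j-1}$. Hence some $k\ne j$ satisfies
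$$p(g_j,j,\mu^{j,k-1})-p(g_j,j,\mu^{j,k})\ge\delta .\tag{2}$$

Consider the following randomized test. For each of its $n$ examples $(x,z)$, it builds a point of $X^m$:

- group $k$ is set to $x$;
- each group $l$ with $l=j$ or $l<k$ is drawn from $\pi_l(\cdot\mid z)$;
- the remaining groups are drawn from their marginals.

It runs $V$ on $(g_j,j)$ and these points, and it accepts if the verdict is not $j$.

Examples from $\pi_k$ produce data from $\mu^{j,k}$, while examples from $\pi_k^\circ$ produce data from $\mu^{j,k-1}$. By (2), the test has advantage at least $\delta$ on $I_k$. Its definition involves $j$, $k$ and the other tasks, but *not $I_k$*.

All random choices of the test can be made in advance, once for each value of each label. It is therefore a mixture of deterministic tests of size $O(T)$. Each of these is specified by $g_j,j,k$, by $2n$ fillings of the other groups, and by the coins of $V$. The family $\mathcal T$ of all tests specified in this way has at most $2^{CT}$ members.

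*Step 3: covering finitely many tasks.* Let $R$ be a finite nonempty set of tasks, and draw $I_1,\dots,I_m$ independently and uniformly from $R$. For every outcome, some pair $j\neq k$ satisfies (2). Thus one fixed pair satisfies it with probability at least $m^{-2}$. By averaging, we can fix the tasks other than $I_k$ so that (2) holds for a fraction at least $m^{-2}$ of the choices $I_k\in R$.

This gives a single mixture over $\mathcal T$ with advantage at least $\delta$ on that fraction of $R$. Advantages are at most one. For each of these tasks, a test drawn from the mixture therefore has advantage at least $\delta/2$ with probability at least $\delta/2$. Averaging again, some $t\in\mathcal T$ has advantage at least $\delta/2$ on a fraction at least $\delta/(2m^2)$ of $R$.

Add $t$ to the list, remove those tasks, and repeat. After at most $1+(2m^2/\delta)\ln|R|$ rounds, no task remains.

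*Step 4: passing to all tasks.* Let $r=\lceil CT/\delta^2\rceil$ and fix a task $I$. Draw $r$ strings from $\pi^{\otimes n}$ and $r$ strings from $(\pi^\circ)^{\otimes n}$. By Hoeffding's inequality and a union bound, with positive probability these strings estimate $\mathrm{adv}(t,I)$ to within $\delta/8$ for every $t\in\mathcal T$. Fix such a choice and call it the *sketch* of $I$.

There are at most $2^{2rn(D+1)}$ sketches. Let $R$ contain one task for each sketch that occurs. Then $\ln|R|\le\mathrm{poly}(T/\gamma)$, so Step 3 gives a list of the claimed length. Two tasks with the same sketch have advantages within $\delta/4$ of each other for all tests in $\mathcal T$. The list therefore serves every task. $\square$

Appendix A.1 converts these tests into weak predictors and boosts them, which proves Theorem 2.

**Intuition:** For $m=2$, the auditor arranges all tasks into a tournament. In every match, at least one model fails to get its own group named as often as sanity would promise. Running the auditor on the loser then detects the winner from examples alone. In any tournament, there is a set of logarithmically many players such that everyone else beats one of them. The learner carries these players with it and uses them as probes.

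For rich classes, it is enough to demand sanity on a single distribution, that of independent fair bits. Call a binary class *closed under parities* if, along with $g$, it contains $x^0\oplus g(x^1)\oplus\dots\oplus g(x^L)$ with description length polynomial in $D,s,L$. Here $x^0$ is one additional bit. Boolean circuits have this property, as do ReLU networks of unrestricted depth with a thresholded output.

**Theorem 3.** *Let a binary class be closed under parities, and let $\mathcal A$ contain only the uniform distribution. The class has polynomial-size auditors that are resistant on $\mathcal A$, with tolerance zero and inverse-polynomial margin, if and only if it has polynomial-size $(\epsilon,0)$-learners on the uniform distribution.*

The proof is in Appendix A.2.

### 2.3 Universal Manipulation: Methods

Anders et al. obtain tangent spaces from a generative model of the data. We now give an explicit attack that works even if the auditor receives the true generator.

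Let $N$ be a security parameter, $q$ a prime of size polynomial in $N$, and $\ell=\lceil(N+1)\log_2q\rceil+2N$. Let $\chi$ be an efficiently samplable distribution on the integers in $[-B,B]$, where $B\ge1$ and $16\ell B\le q$.

**Assumption (learning with errors):** Let $A\in\mathbb Z_q^{\ell\times N}$ and $u\in\mathbb Z_q^N$ be uniform, and let $e\sim\chi^{\ell}$. Polynomial-size circuits distinguish $(A\mid Au+e)$ from a uniform matrix only with negligible advantage.

This is the standard assumption of Regev (2009), made against circuits.

**Theorem 4.** *Make this assumption, and let $m$ and $1/\gamma$ be polynomial in $N$. Consider polynomial-size auditors that also receive a circuit generating $\mu$. Suppose they satisfy the sanity condition whenever $\mu$ is within total variation distance $m2^{-N/2}$ of a distribution with independent groups. Then, for all large $N$, they have an $(\alpha+\gamma,0)$-fairwashing by polynomial-size ReLU networks with one hidden layer.*

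**Proof:** Draw independent matrices $M_j=(A_j\mid A_ju_j+e_j)$. The generator draws a fair bit $b$ and independent uniform vectors $r_j\in\{0,1\}^\ell$. It outputs
$$x_j=M_j^{T}r_j+(0,\dots,0,b\lfloor q/2\rfloor)\bmod q,\qquad j=1,\dots,m .$$
Let $\psi$ have period one, equal $0$ on $[-\frac18,\frac18]$ and $1$ on $[\frac38,\frac58]$, and be linear in between. Representing residues by $0,\dots,q-1$, define
$$g_j(x_j)=\psi\big(\langle(-u_j,1),x_j\rangle/q\big).$$
The argument ranges over $O(Nq)$ periods, so $g_j$ is a network with $O(Nq)$ hidden ReLU units. On the data, the argument equals $(b\lfloor q/2\rfloor+e_j^Tr_j)/q$ modulo one, and $|e_j^Tr_j|\le q/16$. Hence every $g_j$ equals $b$ on all data and has spread $1/2$.

Fix $j$ and replace the other $m-1$ matrices by uniform ones. For uniform $M$, the maps $r\mapsto M^Tr$ form a universal hash family. By the leftover hash lemma, the expected total variation distance between the law of $M^Tr$ and the uniform law is at most $\sqrt{q^{N+1}/2^\ell}\le2^{-N}$. By Markov's inequality, except with probability $m2^{-N/2}$, the modified data are within $m2^{-N/2}$ of having independent groups. In that case the auditor returns $j$ on $(g_j,j)$ with probability at least $1-\alpha$.

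Now consider a circuit that is given the other $m-1$ matrices. It draws $M_j$ and $u_j$ itself, and estimates the probability of verdict $j$ to within $\gamma/4$ by repeated runs. It accepts if the estimate is at least $1-\alpha-\gamma/2$.

On uniform matrices, it accepts with all but negligible probability. By the assumption, applied to one matrix at a time, the same holds for the original matrices. For those matrices, the probability of verdict $j$ thus exceeds $1-\alpha-\gamma$, except on a negligible event. A union bound over $j$ finishes the proof. $\square$

A variant has nonvanishing gradients. Replace $b\lfloor q/2\rfloor$ by a uniform element of $\mathbb Z_q$, and take $\psi(v)=2\operatorname{dist}(v,\mathbb Z)$. The models then agree on the data to within $4\ell B/q$, and the modified data in the proof are nearly uniform on the entire grid. The same argument therefore fairwashes every efficient implementation of tangent-space projection that leaves gradients unchanged on such data.

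### 2.4 Universal Manipulation: Examples

**Credit Assessment:** Linear threshold classifiers are PAC learnable by linear programming. By Theorem 1, they can be completely protected against substitutions that preserve all decisions.

The situation changes if the bank may alter a small constant fraction of its decisions. With constant $\epsilon$ and $\eta$, Theorem 2 turns a resistant auditor into a learner for halfspaces under a constant rate of adversarial label noise. Tiegel (2023) rules out efficient learners for this problem under a subexponential lattice assumption, which here has to be made against circuits.

**Decision Trees:** Trees are regarded as interpretable, and their Shapley values under independent features can be computed in polynomial time (Van den Broeck et al., 2022). Nevertheless, they have polynomial-size resistant auditors if and only if they are PAC learnable by polynomial-size circuits. This is a long-standing open problem. The learner of Ehrenfeucht & Haussler (1989), combined with Theorem 6 below, gives complete protection at quasi-polynomial cost.

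## 3 Robust Explanations by Relearning

We now turn to the defense. The regulator labels a sample with the submitted model, discards that model, and learns a new one from the labels.

### 3.1 Relearned Explanations: Theory

The first result is a direct converse to Theorem 2. One may think of group 1 as the protected features.

**Theorem 5.** *Suppose $\mathcal G$ has an $(\epsilon/8,\tau)$-learner of size $T$ on all $\nu\in\mathcal A$, where $0\le\tau\le\epsilon/8$. For every $m$, there is an auditor of size $\mathrm{poly}(T,s,m,1/\epsilon)$ with the following properties on data with marginals in $\mathcal A$. It is $(0.01,\epsilon)$-sane, and it returns verdict 1 with probability at least $0.99$ whenever the submitted model is within mean distance $\tau$ of some model $(g_1,1)$. In particular, it is resistant on $\mathcal A$ with margin $0.98$ and tolerance $\tau$.*

**Proof:** For each group $k$, run the learner $C\log(2m)$ times to predict the model's output from $x_k$. Estimate the mean error of every resulting predictor to within $\epsilon/16$ on fresh samples. Return the first group that has a predictor with estimated error at most $3\epsilon/8$, or any verdict if there is none. With probability at least $0.99$, all estimates are accurate, and some run succeeds for every group on which the learner's hypothesis holds.

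Suppose the groups are independent and the model is $(g,j)$, with spread at least $\epsilon$. Then group $j$ qualifies. A predictor based on another group has error at least $\min_u\mathbb E|g-u|\ge\epsilon/2$, so no other group qualifies.

If the model is within $\tau$ of $(g_1,1)$, some predictor based on group 1 has error at most $\epsilon/8+\tau\le\epsilon/4$. Hence group 1 qualifies. $\square$

Theorems 2 and 5 yield a second equivalence. Efficient resistance with a tolerance depending only on $\epsilon$ is equivalent to efficient learning under a noise level depending only on $\epsilon$.

The next result provides entire explanation maps.

**Theorem 6.** *Suppose a class has an $(\epsilon/4,\tau)$-learner of size $T$ on all distributions, where $\tau$ is a power of $1/2$. For any division of the features into $m$ groups, there is a method of size $\mathrm{poly}(T,s,m,1/\epsilon,\log(2/\tau))$ with both properties in Theorem 1(c). Its total variation bound is $(T/\tau)\,\mathbb E_\mu|g-\tilde g|$. For binary classes, $\tau=0$ is allowed, the dependence on $\tau$ disappears, and the bound is $T\,\mathbb E_\mu|g-\tilde g|$.*

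**Proof:** Label each sample by $y=\tau\lfloor g(x)/\tau+U\rfloor$, where $U$ is an independent uniform multiple of $2^{-s}$ in $[0,1)$. In the binary case, take $y=g(x)$. Run the learner to obtain $\hat g$. Define $h_j$ by replacing the expectation in (1), for $\hat g$, with an average over $Q=\lceil(40m/\epsilon)^2\rceil$ independent draws. This is the sampling estimator of Štrumbelj & Kononenko (2014).

Run the method on $g$ and $\tilde g$ with the same samples and coins. The outputs coincide unless some label differs. There are at most $T$ labels, and each differs with probability at most $\mathbb E|g-\tilde g|/\tau$, or $\mathbb E|g-\tilde g|$ in the binary case. This proves the first property.

Since $|y-g(x)|\le\tau$, we have $\mathbb E|\hat g-g|\le\epsilon/4$ with probability at least $0.9$. If the groups are independent, both mixed points in (1) have law $\mu$. Thus $\mathbb E|\mathrm{Sh}_j(\hat g)-\mathrm{Sh}_j(g)|\le\epsilon/2$.

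The sampling error $\mathbb E_\mu|h_j-\mathrm{Sh}_j(\hat g)|$ has expectation at most $Q^{-1/2}$. By Markov's inequality, it is at most $\epsilon/2$ for all $j$, except with probability $0.05$. The remaining slack covers the generation of random orders from fair bits. $\square$

**Proof of Theorem 1:** Resistance is preserved when $\eta$ decreases, so we may assume $\eta\le\epsilon$. Then Theorem 2 shows that (a) implies (b), and Theorem 6 shows that (b) implies (c).

Assume (c), with two groups and accuracy $\epsilon/4$. Estimate $\mathbb E|h_1|$ and $\mathbb E|h_2|$ to within $\epsilon/8$, with failure probability at most $0.05$, and return the group with the larger estimate. In the situation of Definition 1, with probability at least $3/4$ the estimate for the used group is at least $5\epsilon/8$ and the other is at most $3\epsilon/8$. The auditor is thus $(1/4,\epsilon)$-sane.

Choose an inverse-polynomial $\eta$ for which the total variation bound in (c) is at most $0.1$. Models within mean distance $\eta$ then satisfy
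$$p(g_1,1,\mu)+p(g_2,2,\mu)\le1.1 .$$
There is consequently no $(0.4,\eta)$-fairwashing, and (a) holds.

For binary classes, (a) implies its version with $\eta=0$. That version implies (b) with $\tau=0$ by Theorem 2, which in turn implies (c) by Theorem 6. $\square$

### 3.2 Relearned Explanations: Gradients

Finally, we return to the continuous setting of Anders et al. Let $S\subset\mathbb R^D$ be a smooth submanifold, and let $\mu$ have a density with respect to its volume. Let $P$ denote the projector on $T_xS$.

Fix a ReLU architecture with $W\ge2$ real parameters and $H$ layers. Given a network $g$ of this architecture and $n$ samples, choose a network $\hat g$ of the same architecture that reproduces the values $g(x^i)$. The rule for this choice may depend only on the labeled sample. We use $\nabla\hat g$ as the explanation of $g$.

**Theorem 7.** *Networks that agree on $S$ receive identical explanations. Let $n\ge C\epsilon^{-1}WH\log W\,\log(2/\epsilon)$. With probability at least $0.9$, there is a set of $\mu$-measure at most $\epsilon$ outside of which*
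$$P\,\nabla\hat g(x)=P\,\nabla g(x)$$
*at every $x\in S$ where both networks are differentiable.*

**Proof:** The first claim holds because the labels coincide.

The function $|\hat g-g|$ is a ReLU network with $O(W)$ parameters and $O(H)$ layers. The sets $\{\hat g\ne g\}$ therefore form a family of VC dimension $v=O(WH\log W)$ (Bartlett et al., 2019). With probability at least $0.9$, a sample of size $Cv\epsilon^{-1}\log(2/\epsilon)$ meets every member of such a family that has measure greater than $\epsilon$ (Blumer et al., 1989). Hence $\mu(\hat g\ne g)\le\epsilon$.

In a chart of $S$, the function $\hat g-g$ is locally Lipschitz. Its derivative vanishes at every density point of its zero set at which it is differentiable. By the Lebesgue density theorem, the tangential gradients agree almost everywhere on $\{\hat g=g\}$, wherever they exist. $\square$

No tangent space is estimated, and the sample size involves no geometric parameter of $S$. The remaining cost is that of fitting $\hat g$.

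## 4 Conclusion

An efficient explanation method can be protected against fairwashing exactly when the model class can be efficiently relearned from its behavior on data. Up to polynomial factors, disclosing the weights does not make this easier. Where relearning is feasible, it gives complete protection. Where it is not, every efficient sane method can be steered, on suitable data, to whichever group of features the owner prefers.

These results have three limitations. The equivalence is stated for circuits, since the tests in Lemma 1 are found by an existence argument. The data used in the attacks are constructed, so the theorems exclude general guarantees and do not assert an attack on any particular dataset. Finally, the maps of Theorem 6 are invariant on all data, but we identify them with Shapley values only for independent groups.

## A Proofs

### A.1 Theorem 2

We first turn tests into predictors. Let $\rho$ be $\delta/(4n)$ rounded down to a power of two. The *correlation* of $\varphi:X\to[-1,1]$ under $\pi$ is $\mathbb E_\pi[z\varphi(x)]$.

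**Lemma 2.** *In the setting of Lemma 1, let $0<\xi<1/2$. There is a randomized circuit of size $\mathrm{poly}(T/\gamma,\log(1/\xi))$ which, given examples from any task, outputs a list of circuits $\varphi:X\to\{-1,0,1\}$. With probability at least $1-\xi$, one of them has correlation at least $\rho$.*

**Proof:** Take a test $t$ from Lemma 1 and a position $i\le n$. Fill the positions before $i$ with examples from $\pi$. Fill those after $i$ with examples from $\pi^\circ$, obtained by replacing labels with fair signs. Put
$$\varphi(x)=t(\dots,(x,+1),\dots)-t(\dots,(x,-1),\dots).$$
Let $b_i$ be the acceptance probability of $t$ when its first $i$ examples come from $\pi$ and the rest from $\pi^\circ$. Using the true label instead of a fair sign at position $i$ changes the expected value of $t$ by $z\varphi(x)/2$. The expected correlation of $\varphi$ is therefore $2(b_i-b_{i-1})$.

For some test in the list, $b_n-b_0\ge\delta/4$. For this test and some $i$, the expected correlation is at least $2\rho$. Correlations are at most one, so $\varphi$ has correlation at least $\rho$ with probability at least $\rho$. Repeat the construction $\lceil\rho^{-1}\ln(1/\xi)\rceil$ times for every $t$ and $i$. $\square$

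**Proof of Theorem 2:** Choose a grid of $K\le C/\eta$ levels in $[0,1]$ such that every label $y$ is within $\eta/4$ of its nearest level $\bar y$. In the binary case, use the $K=2$ levels $0$ and $1$, so that $\bar y=y$. Let $\kappa$ be $\epsilon/(3K^2)$ rounded down to a power of two, and put $\tau=\kappa\eta/8$. The constant in $\Lambda$ is chosen so that $\Lambda\ge2/\kappa$.

The learner contains the list of Lemma 1 for every pair of levels at distance at least $3\epsilon$. These lists depend neither on $g$ nor on $\nu$.

The procedure below makes polynomially many estimates, rejection-sampling attempts and calls to Lemma 2. We choose their sample sizes and cutoffs so that all required guarantees hold together with probability at least $0.9$, and we argue on this event.

*Step 1: reweighting a pair of levels.* Fix levels $a_-,a_+$ with $a_+-a_-\ge3\epsilon$. Call an example *active* if $\bar y\in\{a_-,a_+\}$, and give it the corresponding sign $z$. We build a function $F:X\to\mathbb R$, starting from $F=0$. Define
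$$\omega(v)=\min\{1,\max\{0,1-v\}\},\qquad \Omega(v)=\int_v^\infty\omega(v')\,dv',$$
$$w=\mathbf 1_{\rm active}\,\omega(zF(x)),\qquad \Phi=\mathbb E\big[\mathbf 1_{\rm active}\,\Omega(zF(x))\big].$$
The potential $\Phi$ is nonnegative and initially at most $1/2$.

In each round, estimate $\mathbb Ew$ to within $\kappa$. If the estimate is at most $2\kappa$, stop. In that case,
$$\Pr[\text{active and }zF(x)\le0]\le\mathbb Ew\le3\kappa .\tag{3}$$
Otherwise $\mathbb Ew\ge\kappa$. Let $\pi'$ be the law of the examples reweighted by $w/\mathbb Ew$. It can be sampled by rejection.

*Step 2: finding a weak predictor.* If $|\mathbb E_{\pi'}z|\ge\rho/2$, one of the constants $\pm1$ has correlation at least $\rho/2$ under $\pi'$.

Otherwise, let $\pi$ have an unbiased sign and the same conditional laws given $z$ as $\pi'$. Then $\pi\le2\pi'$, and correlations under $\pi$ and $\pi'$ differ by at most $\rho/2$. The density of $\pi$ relative to the original examples is at most $2/\kappa$. Its $x$-marginal thus belongs to $\mathcal A$, and
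$$\mathbb E_\pi|g(x)-a_z|\le\eta/4+2\tau/\kappa=\eta/2 .$$
Hence $(g,\pi)$ is a task, and it too can be sampled by rejection. Lemma 2 supplies a candidate with correlation at least $\rho/2$ under $\pi'$.

The learner need not know which case holds. It attempts the second construction with a cutoff on rejections, and adds the two constants to the candidates. It then estimates all correlations under $\pi'$ to within $\rho/8$ and selects the best candidate $\varphi$. This candidate has correlation at least $\rho/4$.

*Step 3: boosting.* Replace $F$ by $F+\lambda\varphi$, where $\lambda=\kappa\rho/4$. Since $\Omega'=-\omega$ is 1-Lipschitz, the potential decreases by at least
$$\lambda\,\mathbb E[wz\varphi(x)]-\lambda^2/2\ge\lambda^2/2 .$$
The procedure therefore stops after at most $\lambda^{-2}$ updates, and (3) holds.

*Step 4: combining the pairs.* Carry out Steps 1–3 for every pair of levels at distance at least $3\epsilon$. Say that $a_+$ *beats* $a_-$ at $x$ if their function has $F(x)>0$, and that $a_-$ beats $a_+$ otherwise. Let $\hat g(x)$ be the smallest unbeaten level, or $0$ if there is none.

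By (3), the level $\bar y$ is beaten with probability at most $3\kappa K^2\le\epsilon$. If it is unbeaten, then so is $\hat g(x)$. The two levels were then never compared, and so $|\hat g(x)-\bar y|<3\epsilon$. It follows that
$$\mathbb E_\nu|\hat g-g|\le3\epsilon+\epsilon+\eta/4+\tau\le5\epsilon .$$
Since $n,m,D,s\le T$, the whole procedure has the stated size. $\square$

### A.2 Theorem 3

A learner gives a resistant auditor by Theorem 5 with $\tau=0$.

For the converse, let $g$ be the unknown model and put
$$G=x^0\oplus g(x^1)\oplus\dots\oplus g(x^L).$$
Under the uniform distribution, $G$ is exactly balanced, so it defines a task with levels $0$ and $1$. Examples of $G$ can be assembled from examples of $g$. Apply Lemmas 1 and 2 to the auditor for models of the size of $G$, with spread parameter $1/3$. We obtain a list that contains a function $\varphi$ whose correlation with $2G-1$ is at least $\rho\ge1/\mathrm{poly}(D,s,L)$.

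We now run the binary case of Appendix A.1 for $g$, and only replace its call to Lemma 2. Put $\theta=\kappa/2$. Because $\rho$ is inverse polynomial in $L$, we can choose $L$ polynomial in $D,s,1/\epsilon$ such that $(1-\theta)^L\le\rho/2$.

Let $\sigma$ be the law of $(x,2g(x)-1)$ for uniform $x$. In Step 2, we need a weak predictor for a distribution $\pi\le\sigma/\theta$. Write $\sigma=\theta\pi+\sigma'$, where $0\le\sigma'\le\sigma$ has mass $1-\theta$. Then
$$\sigma^{\otimes L}=\sigma'^{\otimes L}+\sum_{i=1}^L\sigma'^{\otimes(i-1)}\otimes\theta\pi\otimes\sigma^{\otimes(L-i)} .$$

Let $\varphi_i$ be obtained from $\varphi$ by fixing $x^0$ and all blocks other than $x^i$ at uniformly random values. The sign $2G-1$ is the product of the $L$ block signs and a sign determined by $x^0$. Integrate $(2G-1)\varphi$ against the decomposition above. Taking absolute values after the integral over block $i$, and using $\sigma'\le\sigma$ and $\theta\le1$, we get
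$$\rho\le(1-\theta)^L+\sum_{i=1}^L\mathbb E\,\big|\mathbb E_\pi[z\varphi_i(x)]\big| .$$
For some $i$, the expectation is at least $\rho/(2L)$. With probability at least $\rho/(4L)$, one of $\pm\varphi_i$ therefore has correlation at least $\rho/(4L)$ under $\pi$.

Repeating the random restriction polynomially many times, for every $i$ and every member of the list, gives the conclusion of Lemma 2 with $\rho/(4L)$ in place of $\rho$. The rest of Appendix A.1 applies unchanged and yields a polynomial-size learner on the uniform distribution. $\square$
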